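# Can Trajectory Length Replace Geodesic Distance? A Phase Transition at Wasserstein Order Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally robust optimization on a data manifold needs geodesic distances, which are expensive to compute. Huang & Ding (2025) substitute the length of the adversary's own trajectory, and state that the resulting iteration converges linearly. However, this length also steers the trajectory that it measures. We determine the effect of this feedback for every Wasserstein order $p>1$ and large penalty $\nu$. For $p<2$, the iteration converges linearly. For $p>2$, the smallest residual reachable by any step-size schedule from a typical sample is $\Theta(\nu^{-1/(p-2)})$. The quadratic cost is exactly critical. Its smallest reachable residual is
$$\exp\Big(-\big(\tfrac{4\pi}{3\sqrt3}+o(1)\big)(\nu/\|\mathbf b\|)^{2/3}\Big),$$
where $\mathbf b$ measures how the gradient line through the sample bends. The stated convergence guarantee is therefore false, and no choice of steps restores it. We also find the time at which a run turns around, a sharp threshold for the exceptional samples that do converge, and a stopping rule that captures a $1-O(\nu^{-4})$ fraction of the optimal adversarial gain.

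## 1 INTRODUCTION

Wasserstein **distributionally robust optimization (DRO)** trains a model against all distributions close to the training data. Its dual form reduces to one perturbation problem per sample (Sinha et al., 2018; Gao & Kleywegt, 2023). For a loss $\ell$, a sample $q^0$ on a manifold $\mathcal M$, and the geodesic Wasserstein distance of order $p$, this problem is
$$\sup_{q\in\mathcal M}\ \ell(q)-\nu\,\mathrm d_{\mathbf g}^p(q,q^0).\tag{1}$$

Gradient ascent on (1) needs the distance $\mathrm d_{\mathbf g}(q^t,q^0)$ at every step. Huang & Ding (2025), who take $p=2$, replace it with the total length travelled so far. We call this quantity the "**odometer**". The idea is attractive because gradient trajectories of well-conditioned problems are almost straight.

There is a difficulty. Every step increases the odometer, including a step that only corrects an earlier error. The penalty then tightens and moves the point being approached. This leads to our question:

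*When can an optimizer use its own trajectory length as its distance from the start?*

Our contributions are as follows.

1. **A phase transition in the Wasserstein order.** The substitution gives a convergent method for $p<2$. For $p\ge2$, it imposes a precision limit on all step-size schedules, including adaptive ones. We determine this limit up to a constant factor for $p>2$, and with the exact constant in the exponent for $p=2$.

2. **A description of the critical case, with a remedy.** For $p=2$, a run with a constant step either converges linearly or has an exponentially growing odometer. A typical run appears to converge for $\Theta(\nu^{2/3})$ steps and then diverges. We compute the turning time, locate the boundary of convergence, and show when to stop.

### 1.1 RELATIONS TO OTHER WORK

The closest statement is Lemma 1 of Huang & Ding (2025), on which their Theorem 1 rests. For a $\beta$-smooth loss and any $\nu>\beta$, it asserts linear convergence and a bounded odometer. Our Theorems 1 and 2 each disprove it. Inequality (35) of its proof compares the optimality gaps of two different auxiliary objectives, and so omits the motion of the target. We make no claim about their experiments.

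Bounds on the length of gradient trajectories go back to Manselli & Pucci (1991). Daniilidis et al. (2018) treat manifolds, and Gupta et al. (2021) give bounds in terms of the condition number. In those works the length does not affect the update. Arc length does act as a state variable in plasticity (Valanis, 1971), but we know of no earlier valid analysis of the iteration studied here.

Several ingredients are classical. Our turning time is a bottleneck passage time (Strogatz, 1994), and one proof uses the monotonicity of cooperative systems (Smith, 1995). Our convergence threshold resembles the secular equation for local non-global trust-region solutions (Martínez, 1994). The exceptional samples lie near *gradient extremals*, where the gradient is an eigenvector of the Hessian (Hoffman et al., 1986; Bégout et al., 2026).

## 2 PRELIMINARIES

**Notations.** We write $\nabla\ell$, $\nabla^2\ell$ and $\|\cdot\|$ for the Riemannian gradient, Hessian and norm, and $\mathrm{Exp}$ for the exponential map. The model parameter and the label are fixed.

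**Assumption 1** *$\mathcal M$ is a smooth, connected, complete Riemannian manifold.*

**Assumption 2** *The loss is $C^3$, it satisfies $\|\nabla^2\ell\|\le\beta$ everywhere, and $G:=\|\nabla\ell(q^0)\|>0$.*

Let $e=\nabla\ell(q^0)/G$, and let $P$ be the projection onto $e^\perp$. At $q^0$, define
$$\mathbf b=P\,\nabla^2\ell\,e,\qquad \mathbf A=\langle e,\nabla^2\ell\,e\rangle I-P\,\nabla^2\ell\,P\quad\text{on }e^\perp .$$
The gradient line through $q^0$ has geodesic curvature $\|\mathbf b\|/G$.

**Definition 1 (Bending sample)** *The sample $q^0$ is bending if $\mathbf b\ne0$.*

If $\mathcal M$ and $\ell$ are real analytic, then either all gradient lines are geodesics or almost every sample is bending. Indeed, $\|\nabla\ell\wedge\nabla^2\ell\,\nabla\ell\|^2$ is analytic.

The natural length scale of (1) and the natural step size are
$$R=(G/(p\nu))^{1/(p-1)},\qquad \varepsilon=R/G.$$
For $p=2$ we have $\varepsilon=1/(2\nu)$. Asymptotic statements refer to $\nu\to\infty$ with $\mathcal M,\ell,p$ fixed. The sample is also fixed, except in Theorem 4.

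## 3 OUR FORMULATION: ODOMETER ASCENT

Start from $q^0$ and $\mathtt{pt}^0=0$. Given steps $\alpha_t>0$, iterate
$$\begin{aligned}
\mathtt{grad}^t&=\nabla\ell(q^t)-p\nu(\mathtt{pt}^t)^{p-1}\hat u^t,\\
q^{t+1}&=\mathrm{Exp}_{q^t}(\alpha_t\,\mathtt{grad}^t),\qquad
\mathtt{pt}^{t+1}=\mathtt{pt}^t+\alpha_t\|\mathtt{grad}^t\|.
\end{aligned}\tag{2}$$
Here $\hat u^t$ is the gradient of $\mathrm d_{\mathbf g}(\cdot,q^0)$ at $q^t$, or any unit vector if that gradient does not exist.

For $p=2$, this is Algorithm 2 of Huang & Ding (2025) with exact tangent spaces. Their text orients $\hat u^t$ towards the sample. We use the orientation required by the first line of their Eq. (13), which makes the penalty pull inward.

**Definition 2 (Precision limit)** *Let $\mathrm{Res}_p(\nu)$ be the infimum of $\|\mathtt{grad}^t\|/G$ over all $t$ and all sequences of positive steps.*

Since $\mathtt{pt}^t\ge G\,\mathrm{Res}_p(\nu)\sum_{j<t}\alpha_j$, a positive precision limit forces an unbounded odometer whenever $\sum_j\alpha_j=\infty$.

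## 4 OUR ANALYSIS OF ODOMETER ASCENT

Section 4.1 presents the phase transition, Section 4.2 examines the critical order, and Section 4.3 gives the stopping rule. All proofs are in the appendices.

### 4.1 THE OVERVIEW OF OUR RESULTS

For $p=2$, the outcome is decided by the sign of the *margin*
$$\mathtt{mg}^t=\|\nabla\ell(q^t)\|-2\nu\,\mathtt{pt}^t.$$

**Theorem 1 (Two alternatives)** *Let $p=2$ and $\nu>\beta/2$. Use a constant step $\alpha$, and put $\theta=\alpha(2\nu-\beta)$. Exactly one of the following holds.*

- *(Convergence) All margins are nonnegative. Then $q^t$ converges and $\|\mathtt{grad}^t\|\le G(1-\theta)^t/\theta$.*
- *(Divergence) Some $\mathtt{mg}^N$ is negative. Then $\|\mathtt{grad}^t\|$ and $2\nu\,\mathtt{pt}^t$ are at least $(1+\theta)^{t-N}|\mathtt{mg}^N|$ for all $t\ge N$.*

*If $\theta>1$, the run diverges.*

**Remark 1** The proof of Huang & Ding's Lemma 1 takes $\alpha=1/(\nu+\beta)$. For $\nu>2\beta$, this step diverges for every manifold, loss and sample satisfying our assumptions. The next theorem shows that smaller steps do not restore convergence.

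**Theorem 2 (Phase transition)** *The following hold for all sufficiently large $\nu$.*

*(i) Let $1<p<2$ and $\alpha_t=a\varepsilon$, with $a\in(0,1)$ fixed. Then (2) converges linearly, so $\mathrm{Res}_p(\nu)=0$. Moreover, $\mathtt{pt}^\infty=(1+O(\varepsilon^2))\,\mathrm d_{\mathbf g}(q^0,q^\infty)$.*

*(ii) If $p=2$ and the sample is bending, then*
$$\mathrm{Res}_2(\nu)=\exp\big(-(1+o(1))T_\nu\big),\qquad T_\nu=\frac{4\pi}{3\sqrt3}\Big(\frac{\nu}{\|\mathbf b\|}\Big)^{2/3}.$$

*(iii) If $p>2$ and the sample is bending, then $\mathrm{Res}_p(\nu)=\Theta(\nu^{-1/(p-2)})$.*

**High-level idea.** Near the target, the radial part of the residual decays at rate $p-1$, and the sideways part decays at rate $1$. For small steps, the ratio $Y$ of sideways to radial residual approximately follows
$$\dot Y=\varepsilon(\mathbf b-\mathbf AY)+\Big((p-1)\sqrt{1+|Y|^2}-1\Big)Y.$$
For $p<2$ the ratio stays small, and for $p>2$ it grows exponentially. At $p=2$ the leading linear term cancels, leaving $\dot Y\approx\varepsilon\mathbf b+|Y|^2Y/2$. This equation blows up at time $T_\nu$. Once $Y$ is large, the remaining sideways error cannot be corrected without overshooting on the odometer. The appendices make this picture rigorous for arbitrary steps.

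### 4.2 FINE-GRAINED ANALYSIS AT THE CRITICAL ORDER

For the rest of Section 4, let $p=2$ and $\alpha_t=a/(2\nu)$, with $a\in(0,1)$ fixed.

**Theorem 3 (Turning time)** *At a bending sample, the first negative margin occurs at step*
$$N=(1+o(1))\,\frac{1-a}{a}\,T_\nu .$$
*For each fixed $\delta>0$, we have $\|\mathtt{grad}^t\|=G(1-a+o(1))^t$ uniformly for $t\le(1-\delta)N$.*

A short run therefore looks linearly convergent. Actual convergence occurs in a window of width $\nu^{-1/2}$ around samples whose gradient is the top eigenvector of the Hessian.

**Theorem 4 (Convergence threshold)** *Let $q^0=q^0(\nu)$ tend to a point with nonzero gradient. In a continuous orthonormal frame, suppose that $\mathbf A\to A_*\succ0$ and $\sqrt\nu\,\mathbf b\to b_*$. Put*
$$\Lambda=\inf_{0<\tau<\lambda_{\min}(A_*)}\frac{\|(A_*-\tau I)^{-1}b_*\|^2}{\tau}.$$
*If $\Lambda<1$, the run converges for all large $\nu$. If $\Lambda>1$ and $b_*$ is not orthogonal to the lowest eigenspace of $A_*$, the run diverges for all large $\nu$.*

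**Remark 2** On a surface, the last condition follows from $\Lambda>1$, and the asymptotic boundary is the cusp $27\nu\,\mathbf b^2=4\mathbf A^3$. Convergence thus requires an *upper* bound on $\nu$, although a larger penalty improves the conditioning of (1).

### 4.3 THE ALGORITHM WITH A STOPPING RULE

The margin is available at no extra cost, and it tells us when to stop. Write $J(q)=\ell(q)-\ell(q^0)-\nu\,\mathrm d_{\mathbf g}^2(q,q^0)$, and let $q^*$ maximize $J$.

**Theorem 5** *Stop at the first $t$ with $\mathtt{mg}^t\le G\varepsilon^2$. Then $t=O(\log\nu)$, and*
$$\mathtt{pt}^t=(1+O(\nu^{-2}))\,\mathrm d_{\mathbf g}(q^0,q^*),\qquad J(q^t)\ge(1-O(\nu^{-4}))\,J(q^*).$$

**Remark 3** The length factor asserted by Huang & Ding (2025) is $1+\Theta(\nu^{-1/2})$. Theorem 5 gives a better order, although its constants depend on the local geometry and on third derivatives of the loss.

## 5 EXAMPLES

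**Three-class logistic regression.** Let $\ell(x)=\log(1+\exp x_1+\exp x_2)$ on $\mathbb R^2$, with gradient $(\pi_1,\pi_2)$. Then
$$\|\mathbf b\|=\frac{\pi_1\pi_2|\pi_1-\pi_2|}{\pi_1^2+\pi_2^2}.$$
Every sample with $x_1\ne x_2$ is bending. The precision limit therefore appears already for a linear classifier on a flat manifold.

**Planar quadratics.** Let $\ell(x)=(\lambda_1x_1^2+\lambda_2x_2^2)/2$ with $\lambda_1>\lambda_2>0$. Take a sample with unit gradient at angle $z/\sqrt\nu$ to the first axis. For large $\nu$, Theorem 4 gives convergence if $27z^2<4(\lambda_1-\lambda_2)$, and divergence if the strict inequality is reversed.

## 6 CONCLUSION AND FUTURE WORK

At bending samples and large penalties, trajectory length can replace geodesic distance in a convergent iteration (2) exactly when the Wasserstein order is below two. At order two it remains accurate if the run is stopped in time. Theorems 2–5 are asymptotic and assume exact arithmetic and exact tangent spaces. The convergence region for $\nu$ comparable to $\beta$, and the effect of learned tangent spaces, remain open.

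## A PROOF OF THEOREM 1

The function $\|\nabla\ell\|$ is $\beta$-Lipschitz, and step $t$ has length $\alpha\|\mathtt{grad}^t\|$. Together with the triangle inequality, this gives
$$\|\mathtt{grad}^t\|\ge|\mathtt{mg}^t|,\qquad \mathtt{mg}^{t+1}\le\mathtt{mg}^t-\theta\|\mathtt{grad}^t\|.\tag{3}$$

If all margins are nonnegative, then $\theta\|\mathtt{grad}^t\|\le\mathtt{mg}^t\le(1-\theta)^tG$. The path has finite length, so it converges by completeness.

If $\mathtt{mg}^N<0$, then $\mathtt{mg}^{t+1}\le(1+\theta)\mathtt{mg}^t$ for $t\ge N$. Both $\|\mathtt{grad}^t\|$ and $2\nu\,\mathtt{pt}^t$ are at least $-\mathtt{mg}^t$.

Finally, $\mathtt{mg}^1\le(1-\theta)G$, which is negative if $\theta>1$. $\square$

## B THE LOCAL DYNAMICS

Put $m=p-1$. We use scaled normal coordinates $x=R^{-1}\mathrm{Exp}_{q^0}^{-1}(q)$ and the scaled quantities
$$s=\mathtt{pt}/R,\quad a=\alpha/\varepsilon,\quad v=\mathtt{grad}/G,\quad F=\nabla\ell/G,\quad \Delta=\|F\|-s^m.$$
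The symbols $|\cdot|$ and "$\cdot$" are Euclidean in these coordinates. Let $r=|x|\le s$, $u=x/r$ and $\chi=s^m/r$. A subscript $+$ denotes the next iterate.

Throughout, $\varepsilon$ is small. Constants $c,C>0$ do not depend on $\nu$, $t$ or the steps, except that they may depend on $a$ when a constant step is fixed. In Lemmas 1, 2 and 4 they are locally uniform in $q^0$.

Let $H=\varepsilon\nabla^2\ell(q^0)$, with blocks $h=e\cdot He$, $b=PHe$ and $D=PHP$. On bounded sets, the scaled metric is $I+O(\varepsilon^2)$ and its Christoffel symbols are $O(\varepsilon^2)$. Hence
$$v=F-\chi x,\qquad s_+=s+a\|v\|,\qquad x_+=x+av+O(\varepsilon^2a^2|v|^2).\tag{4}$$
Also, $F(0)=e$, the Jacobian of $F$ is $H+O(\varepsilon^2)$, and the gradient of $\|F\|$ is $He+O(\varepsilon^2)$. The first step is exactly $x_1=a_0e$, $s_1=a_0$, and terms containing $\chi$ are absent from it. Globally, $\|v\|\ge|\Delta|$, and $\|F\|$ is $\beta\varepsilon$-Lipschitz in scaled length.

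Define $[x,z]=(e\cdot x)z-(e\cdot z)x\in e^\perp$ and $W=[x,F]$. When $\Delta>0$, put
$$Y=W/\Delta,\qquad y=Y/s\ \ (y_0=0),\qquad \zeta=\|v\|/\Delta,\qquad\lambda=\Delta_+/\Delta.$$
Call step $t$ *regular* if $\Delta_j>0$ and $a_j\le2^m$ for $0\le j\le t$, and $a_js_j^{m-1}\le1.1$ for $1\le j\le t$.

**Lemma 1 (The path is almost straight)** *If step $t$ is regular, then for $1\le j\le t+1$,*
$$s_j=O(1),\quad s_j/r_j=1+O(\varepsilon),\quad u_j=e+O(\varepsilon),\quad |W_j|=O(\varepsilon s_j),$$
$$s_j-r_j\le C\sum_{i<j}a_i\Delta_i|y_i|^2+C\varepsilon^2s_j.\tag{5}$$
*If $m\ge1$ and $\Delta_0,\dots,\Delta_{t+1}>0$, then step $t$ is regular and $a_ts_t^{m-1}\le1/m+O(\varepsilon)$.*

*Proof.* A regular step from $s\le2$ has $s_+=O(1)$. If also $\Delta_+>0$, then $s_+^m<1+O(\varepsilon)$. So $s_j\le2$ for $j\le t$, and (4) applies. Since $[v,F]=-\chi W$, bilinearity gives
$$W_+=(1-a\chi)W+a[x_+,Hv]+O(\varepsilon^2a|v|s_+).\tag{6}$$

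Suppose inductively that $s_j\le1.1r_j$ and $e\cdot x_j>0$ for $1\le j\le n$, where $n\le t$. These conditions hold at $j=1$. They give $a_j\chi_j\le4/3$, so $|1-a_j\chi_j|\le1-a_j\chi_j/2$. For $k_j=|W_j|/s_j$, with $k_0=0$, Eq. (6) yields
$$k_{j+1}\le(1-a_j\chi_j/2)k_j+C\varepsilon(s_{j+1}-s_j).$$
Thus $k_j=O(\varepsilon)$ for $j\le n+1$, and $\sum_{j\le n}a_j\chi_jk_j\le C\varepsilon s_{n+1}$. If $s_j>1/2$, then $\chi_j\ge c$. Otherwise $\Delta_j\ge c$, and so $a_j\le C(s_{j+1}-s_j)$. Together these give
$$\sum_{j\le n}a_jk_j\le C\varepsilon s_{n+1}.\tag{7}$$

For $j\le n$, the identity $(e\cdot F)Px=(e\cdot x)PF-W$ shows that $u=e+O(\varepsilon)$. Let $w=F-(F\cdot u)u$ and $\xi=\|F\|-F\cdot u$. By the Gauss lemma, $w$ is orthogonal to $u$ in both metrics. Therefore
$$W=r\big(w+O(\varepsilon|w|)\big),\quad \xi=\big(\tfrac12+O(\varepsilon)\big)|w|^2,\quad v\cdot u=\Delta-\xi,\quad\|v\|^2=\Delta^2+2s^m\xi.\tag{8}$$
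It follows that $\|v\|-v\cdot u\le C\min\{k,\Delta|y|^2\}$. By (4),
$$r_+\ge x_+\cdot u=r+a\,v\cdot u+O(\varepsilon^2a|v|).$$
Summing these inequalities proves (5). With (7), it also gives $x_{n+1}\cdot u_n\ge(1-C\varepsilon)s_{n+1}$. This closes the induction with constants independent of $n$. The estimate for $u$ and Eq. (8) then hold at $n+1$ too.

Now let $m\ge1$ and $\Delta,\Delta_+>0$. Since $\Delta\le\|v\|$, we have $s_+^m-s^m<(1+a\beta\varepsilon)\|v\|$. Hence
$$a\big(\max\{s_+^{m-1},ms^{m-1}\}-\beta\varepsilon\big)<1.$$
If $s_+\ge1/2$, this gives $a\le2^m$. Otherwise $\|v\|\ge1/3$, so $a\le3/2$. In both cases, the display then gives $as^{m-1}\le1/m+O(\varepsilon)$. $\square$

We will often use two consequences: $\Delta=1-s^m+O(\varepsilon)$, and $|y|=O(\varepsilon)$ whenever $s\le1/2$. For $s\ge1/2$, we have $|y|\le2|Y|$.

**Lemma 2 (One step)** *At a regular step with $|Y|\le K$, and with constants depending on $K$,*
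$$\begin{aligned}
\zeta^2&=1+(1+O(\varepsilon))s^m|y|^2,\\
W_+&=(1-a\chi)W+a\Delta s_+\big(b+Dy+O(\varepsilon^2)\big),\\
\Delta_+&=\Delta-(s_+^m-s^m)+a\Delta\big(h+b\cdot y+O(\varepsilon^2)\big).
\end{aligned}$$

*Proof.* Eq. (8) gives the first line, and also $v=\Delta(e+y+O(\varepsilon))$. Substitute this and $x_+=s_+(e+O(\varepsilon))$ into (6) to get the second line. The third follows from the gradient of $\|F\|$. $\square$

**Lemma 3 (No return)** *Let $m\ge1$. There is a constant $K_0$ with the following property. Suppose that every finite run whose iterates all satisfy $\Delta>0$ and $|Y|\le K_0$ ends with $\Delta\ge\delta_*>0$. Then $\mathrm{Res}_p(\nu)\ge\delta_*$.*

*Proof.* Follow the piecewise geodesic path of any run. Each of its points is the end of a run with a shortened last step. As long as $\Delta>0$ and $|Y|<K_0$, we have $\|v\|\ge\Delta\ge\delta_*$.

At the first point where this condition fails, continuity gives $\bar\Delta:=\Delta\ge\delta_*$ and $|Y|=K_0$. There, Lemma 1 and (8) give $\|v\|\ge K_0\bar\Delta/3$, $\bar\Delta=O(\varepsilon)$, and $r,s=1+O(\varepsilon)$.

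Consider a point at scaled length $\sigma$ further along the path. Near the failure point, $\|v\|$ is Lipschitz in $(x,s)$. So if $\sigma\le2^{m+1}\bar\Delta$, then $\|v\|\ge K_0\bar\Delta/3-C\sigma\ge\bar\Delta$, provided $K_0$ is large.

For $s\ge1/2$, the quantity $\Delta$ decreases at rate at least $m2^{1-m}-\beta\varepsilon\ge2^{-m}$ per unit length. So if $\sigma>2^{m+1}\bar\Delta$, then $\Delta\le-\bar\Delta$, and again $\|v\|\ge\bar\Delta$. $\square$

## C PROOF OF THEOREM 2

Write $\tilde a=as^{m-1}$, so that $\tilde a\le a\chi\le(1+C\varepsilon)\tilde a$. At a bending sample, put $B=|b|=\varepsilon\|\mathbf b\|$ and $z^\flat=z\cdot b/B$.

### C.1 THE CASE $1<p<2$

The first step gives $\Delta_1=1-a^m+O(\varepsilon)>0$ and $y_1=O(\varepsilon)$. Afterwards $s\ge a$, so $\tilde a\le a^m<1$. Hence the steps are regular as long as $\Delta>0$, and $a\le2\tilde a$.

Suppose that $|y|\le K\varepsilon$. Concavity gives $s_+^m-s^m\le m\tilde a\zeta\Delta$. By Lemma 2,
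$$\lambda\ge1-\tfrac{1+m}2\tilde a>0,\qquad |y_+|\le\frac{(1-\tilde a)K\varepsilon+C\tilde a\varepsilon}{1-\frac{1+m}2\tilde a}\le K\varepsilon,$$
provided $K\ge2C/(1-m)$. By induction, $\Delta>0$ and $y=O(\varepsilon)$ at every step.

Since $s_+\le2$, we also have $s_+^m-s^m\ge ma\Delta/2$. Thus $\lambda\le1-ma/4$, and $\|v\|\le2\Delta$ decays geometrically. Finally, (5) gives $s-r=O(\varepsilon^2s)$. $\square$

### C.2 THE CASE $p=2$

We prove the lower bound on $\mathrm{Res}_2$ here. The upper bound is in Appendix D.1.

For $m=1$, Lemma 2 reads
$$\lambda=1-a(\zeta+O(\varepsilon)),\qquad W_+=\Delta(\lambda Y+a\Phi),$$
$$\Phi=s_+(b+Dy)+(\zeta-\chi-h-b\cdot y)Y+O(\varepsilon^2s_+).\tag{9}$$
If $\lambda>0$, put $\mu=a/\lambda$. Then
$$Y_+=Y+\mu\Phi,\qquad 1/\lambda=1+\mu(\zeta+O(\varepsilon)).\tag{10}$$

Let $y_*=\varepsilon^{1/4}$, $f(z)=B+z^3/2$ and $\Psi(z)=\int_0^z dz'/f(z')$. Since $B=\|\mathbf b\|/(2\nu)$,
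$$\Psi(\infty)=2^{1/3}\frac{2\pi}{3\sqrt3}B^{-2/3}=T_\nu,\qquad\Psi(y_*)=(1-o(1))T_\nu.$$

Take a run with $\Delta>0$ and $|Y|\le K_0$ throughout. We bound $\log(1/\Delta)=\sum\log(1/\lambda)$ in two stages.

**First stage: until $|Y|$ exceeds $y_*$.** Here (9) gives
$$\Phi=s_+b+(\zeta-1)Y+O(s_+\varepsilon^{5/4}).\tag{11}$$
By induction, $Y^\flat\ge0$ and $\Phi^\flat\ge s_+B/2$.

Steps ending with $\Delta>\varepsilon$ contribute at most $\log(1/\varepsilon)$ in total. A step that crosses $\Delta=\varepsilon$ or $|Y|=y_*$ has $s_+\ge1/2$. For such a step, (10) gives $\mu=O(1/\varepsilon)$. Each of these at most two steps therefore contributes $O(\log(1/\varepsilon))$.

Every other step has $s=1+O(\varepsilon)$, so $\Phi^\flat\ge(1-o(1))f(Y^\flat)$. Since $f'\le1$ on $[0,y_*]$,
$$\Psi(Y_+^\flat)-\Psi(Y^\flat)\ge\log\Big(1+\frac{Y_+^\flat-Y^\flat}{f(Y^\flat)}\Big)\ge\log\big(1+(1-o(1))\mu\big)\ge(1-o(1))\log\frac1\lambda.$$
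The last inequality uses (10), $\zeta=1+o(1)$, and concavity of the logarithm. It is uniform in $\mu$. These steps thus contribute at most $(1+o(1))T_\nu$.

**Second stage: $|Y|>y_*$.** Now $s\ge1/2$ and $|Y|^3\gg\varepsilon$. Eqs. (9) and (10) give
$$|Y_+|\ge|Y|+c\mu|Y|^3,\tag{12}$$
so the run stays in this stage. If $|Y_+|\le2|Y|$, then
$$\log(1/\lambda)\le C\mu\le C\big(|Y|^{-2}-|Y_+|^{-2}\big).$$
These terms sum to $O(\varepsilon^{-1/2})$. There are $O(\log(1/\varepsilon))$ other steps. By (12), each has $\mu=O(\varepsilon^{-3/4})$ and contributes $O(\log(1/\varepsilon))$. The whole stage contributes $o(T_\nu)$.

Hence $\Delta\ge\exp(-(1+o(1))T_\nu)$, and Lemma 3 gives the lower bound. $\square$

### C.3 THE CASE $p>2$

**Lower bound.** Take a run with $\Delta>0$ and $|Y|\le K_0$ throughout. Lemma 1 gives $1-a\chi\ge c$. Let $\delta=\|\mathbf b\|/(8\beta)$. While $|Y|\le\delta$, Lemma 2 gives
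$$W_+^\flat\ge(1-a\chi)W^\flat+a\Delta s_+B/2.$$

Let $t_1$ be the first index with $s\ge1/2$. If there is none, then $\Delta\ge c$ and we are done. Before $t_1$ we have $\Delta\ge c$, $y=O(\varepsilon)$ and $\zeta\le2$. Over those steps, $\sum a_j\le C$, $\prod(1-a_j\chi_j)\ge c$ and $\sum a_j\Delta_js_{j+1}\ge c$. It follows that $W_{t_1}^\flat\ge c\varepsilon$.

From $t_1$ on, $\tilde a$ is comparable to $a$. Convexity of $s^m$ and Bernoulli's inequality give
$$\lambda\le1-m\tilde a+Ca\varepsilon\le(1-\tilde a)^m\exp(Ca\varepsilon).$$
If $|Y|>\delta$, then $|W_+|\ge(1-\tilde a-Ca\varepsilon)|W|\ge\lambda|W|$, so $|Y|$ remains above $\delta$.

Define $\omega=W^\flat$ until $|Y|$ exceeds $\delta$, and $\omega=|W|$ afterwards. In both regimes, $\omega_+\ge(1-\tilde a)\exp(-Ca\varepsilon)\,\omega$. Thus $\omega^m/\Delta$ loses at most a factor $\exp(Ca\varepsilon)$ per step. Since $\lambda\le1-ca$, the steps from $t_1$ on satisfy $\sum a_j\le C\log(1/\Delta)$. Therefore
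$$(K_0\Delta)^m\ge\omega^m\ge c\,\varepsilon^m\Delta^{1+C\varepsilon}.$$
This gives $\Delta\ge c\,\varepsilon^{m/(m-1)}$, and Lemma 3 applies.

**Upper bound.** Take $a_0=1/2$ and $a_j=\varepsilon$ for $j\ge1$. Put $\gamma=1-1/m$. While $|Y|\le1$, Lemma 2 gives $\lambda>0$ and
$$d:=\log(1/\lambda)=\varepsilon m\zeta s^{m-1}(1+O(\varepsilon)),\qquad |Y_+|\le|Y|\Big(1+d-\frac d{m\zeta}\Big)+C\varepsilon d.$$
So $z=|Y|+C\varepsilon/\gamma$ satisfies $z_1=\Theta(\varepsilon)$ and $z_+\le z\big(1+d(\gamma+C'z^2)\big)$.

Let $E_j=z_1(\Delta_1/\Delta_j)^\gamma$. For a small constant $c_0$, induction gives $z_j\le2E_j$ as long as $E_j\le c_0$. Indeed, the accumulated error in $\log z_j$ is at most $4C'\sum_{i<j}d_iE_i^2=O(c_0^2)$. Hence $\Delta$ reaches $O(\varepsilon^{1/\gamma})$ while $\|v\|=O(\Delta)$.

Both bounds have order $\varepsilon^{m/(m-1)}=\Theta(\nu^{-1/(p-2)})$. $\square$

## D CONSTANT STEPS AT THE CRITICAL ORDER

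Let $m=1$ and fix $a\in(0,1)$. Let $t_0$ be the first index with $\Delta\le\varepsilon^2$.

**Lemma 4** *We have $t_0=O(\log(1/\varepsilon))$, $\Delta_{t_0}>0$, and $|y_t|\le C\varepsilon t$ for $t\le t_0$. For every $t\ge t_0$ with $\Delta_t>0$, we have $\chi_t=1+O(\varepsilon^2)$. If also $|Y_t|\le K$, then*
$$\Phi=\varepsilon(\mathbf b-\mathbf AY)+\big(\sqrt{1+|Y|^2}-1\big)Y+O(\varepsilon^2+\varepsilon|Y|^2).\tag{13}$$

*Proof.* While $|y|\le\sqrt\varepsilon$, Eq. (9) gives $\lambda=1-a+O(\varepsilon)>0$ and $\Phi=O(\varepsilon s_+)$. Hence $|y_+|\le|y|+C\varepsilon$, and the first assertions follow by induction.

At $t_0$, Eq. (5) gives $s-r\le C\varepsilon^2\big(1+\sum_j j^2(1-a/2)^j\big)=O(\varepsilon^2)$. By (3), the further length travelled while $\Delta$ stays positive is at most $2\varepsilon^2$. This proves the bound on $\chi=s/r$. Substituting it and $s,s_+=1+O(\varepsilon)$ into (9) gives (13). $\square$

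By (3) and (8), there is also a constant $K_a$ such that $|Y|>K_a$ forces $\Delta_+<0$.

### D.1 PROOF OF THEOREM 3 AND COMPLETION OF THEOREM 2

While $|Y|\le y_*$, we have $\lambda=1-a+o(1)$, $\zeta=1+o(1)$ and $\mu=a/(1-a)+o(1)$. For $t\ge t_0$, Eq. (11) gives
$$|\Phi|\le(1+o(1))f(|Y|),\qquad\Phi^\flat\ge(1-o(1))f(Y^\flat).$$

By concavity, $\Psi(|Y|)$ increases by at most $(1+o(1))\mu$ per step. It equals $O(\log(1/\varepsilon))$ at $t_0$, and must pass $\Psi(y_*)$ for this stage to end. Since $f'=o(1)$ on $[0,2y_*]$, the quantity $\Psi(Y^\flat)$ increases by at least $(1-o(1))\mu$ per step. It never exceeds $T_\nu$. The stage therefore lasts $(1+o(1))T_\nu(1-a)/a$ steps, during which $\|v_t\|=(1-a+o(1))^t$.

Afterwards, each step with $\Delta_+>0$ starts from $|Y|\le K_a$ and obeys (12) with $\mu\ge a$. There are $O(y_*^{-2})=o(T_\nu)$ such steps. If a margin is exactly zero, the residual is nonzero by Appendix C.2, so the next margin is negative. This proves Theorem 3.

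It follows that
$$\liminf_{\nu\to\infty}\frac{-\log\mathrm{Res}_2(\nu)}{T_\nu}\ge\frac{1-a}{a}\log\frac1{1-a}.$$
Letting $a\downarrow0$ completes the proof of Theorem 2(ii). $\square$

### D.2 PROOF OF THEOREM 4

Put $Z=\sqrt\nu\,Y$. By Lemma 4, $Z_{t_0}=o(1)$. Uniformly for bounded $Z$, we have $\lambda>0$ and
$$Z_+=Z+\varepsilon\mu\big(b_*-A_*Z+|Z|^2Z+o(1)\big),\qquad\mu=\frac a{1-a}+o(1).\tag{14}$$
Diagonalize $A_*$, with eigenvalues $A_1\le A_2\le\cdots$. Choose the basis so that all coordinates $b_i$ of $b_*$ are nonnegative. In this proof, $i$ and $j$ index coordinates.

**The case $\Lambda<1$.** Choose $\tau\in(0,A_1)$ and $\delta>0$ such that the vector $\bar Z_i=(b_i+\delta)/(A_i-\tau)$ satisfies $|\bar Z|^2<\tau$. If $|Z_i|\le\bar Z_i$ for all $i$, then (14) gives
$$|(Z_+)_i|\le\big(1-\varepsilon\mu(A_i-\tau)\big)\bar Z_i+\varepsilon\mu(b_i+\delta)=\bar Z_i.$$
This box is invariant, so all margins are positive. Theorem 1 gives convergence.

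**The case $\Lambda>1$.** We may take $b_1>0$. Consider
$$\dot Z=b_*-A_*Z+|Z|^2Z,\qquad Z(0)=0.$$
Each coordinate stays nonnegative. The velocity starts at $b_*$ and solves a linear system with off-diagonal entries $2Z_iZ_j\ge0$. So each coordinate is nondecreasing.

If the solution were bounded, it would converge to a point with $(A_i-\tau)Z_i=b_i$, where $\tau=|Z|^2$. The first coordinate would force $0<\tau<A_1$, and hence $\Lambda\le1$. The solution is therefore unbounded.

Eq. (14) is an Euler scheme for this equation, with vanishing step and vanishing error. For any fixed $K$ and all large $\nu$, the run thus reaches $|Y|\ge K/\sqrt\nu$. If $K$ is large, (13) gives
$$Y\cdot\Phi\ge c|Y|^4\qquad\text{whenever }K/\sqrt\nu\le|Y|\le K_a.$$
So $|Y|$ grows by at least $ca|Y|^3$ at each step with $\lambda>0$, and eventually $\lambda\le0$. If $\lambda=0$, then $W_+=a\Delta\Phi\ne0$. In that case $v_+\ne0$, and the following margin is negative. Theorem 1 gives divergence. $\square$

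### D.3 PROOF OF THEOREM 5

The rule stops at $t_0$. At scaled distance $r$ from the sample, $J/(GR)\le r-(1-\beta\varepsilon)r^2/2$. So a maximizer $x^*$ exists, lies in $|x|\le3$, and satisfies $F(x^*)=x^*$.

At $t_0$, Lemma 4 gives
$$F(x)-x=v+(\chi-1)x=O(\varepsilon^2).$$
Since $F$ is $O(\varepsilon)$-Lipschitz, $|x-x^*|=O(\varepsilon^2)$. Hence $s=\chi|x|=(1+O(\varepsilon^2))|x^*|$.

Finally, $J/(GR)$ has a bounded Hessian in $x$, and its maximum is $1/2+O(\varepsilon)$. The relative optimality gap is therefore $O(|x-x^*|^2)=O(\nu^{-4})$. $\square$
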